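# Gradient ascent on stochastic synapses solves the Gaussian binary perceptron at small load

Claude

*Autonomous unpublished manuscript*

A perceptron with random binary synapses can be trained by gradient ascent on the means of its weights. Baldassi *et al.* found numerically that this procedure stores a number of patterns proportional to the number of synapses. We prove that it does, for Gaussian patterns, any sufficiently small constant load $\alpha$, and small learning rates. After polynomially many steps, a single draw of the synapses classifies every pattern correctly with high probability. The dynamics needs no injected noise, annealing or repair stage. The margin of the solutions it produces approaches the largest possible value, $\sqrt{2/(\pi\alpha)}$, as the degree of the polynomial training time grows and the load tends to zero. The proof follows the non-convex dynamics for a time that diverges with the system size, and shows that the disorder of the patterns keeps it from stalling.

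---

The binary perceptron asks for a vector of $N$ signs that classifies $M=\alpha N$ random patterns. Its capacity is $\alpha\approx0.83$ [1], but at every positive load almost all of its solutions are isolated [2, 3]. The success of heuristic algorithms is attributed to rare regions where solutions are dense [4].

Baldassi, Gerace, Kappen, Lucibello, Saglietti, Tartaglione and Zecchina [5] proposed that unreliable synapses lead ordinary learning to such regions. They made the weights independent random signs and ran clipped gradient ascent on the resulting log-likelihood. In their simulations the distribution of the weights concentrates by itself, and the problem is solved up to $\alpha\approx0.63$. Their theory is a replica computation at equilibrium, so it leaves open whether the dynamics succeeds at any fixed $\alpha>0$ as $N\to\infty$.

The algorithms known to work at positive load were designed for the purpose. They use multiscale majority votes [6, 7], linear programs followed by discrepancy rounding [8, 9], online control [10], or message passing followed by spectral rounding. The last approach reaches $\alpha\approx0.762$ [11].

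For gradient dynamics, rigorous mean-field theory describes bounded time intervals [12]. Longer times have been reached in models with a planted signal [13, 14]. Bounded times are not enough here, because the error rate has to fall below $1/M$. To our knowledge, no earlier published result shows that gradient training of a fixed differentiable objective solves the binary perceptron at positive load. We prove this for the rule of Ref. [5].

*The learning rule.* Absorb the labels into the patterns, and let $A$ be the $M\times N$ matrix of rescaled patterns, with independent $\mathcal N(0,1/N)$ entries. The margin of a vector $W$ is $\min_\mu(AW)_\mu$. A solution is a sign vector with positive margin.

For $m\in[-1,1]^N$, let $Q_m$ be the product distribution on $\{-1,1\}^N$ with mean $m$. Its variance per synapse is $s=1-N^{-1}\sum_im_i^2$. The large-$N$ log-likelihood of Ref. [5] is

$$\mathcal L(m)=\sum_{\mu=1}^M\log\Phi\!\left(\frac{(Am)_\mu}{\sqrt s}\right),\tag{1}$$

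where $\Phi$ is the standard normal distribution function. The learning rule is

$$m^{k+1}=\operatorname{clip}\!\left(m^k+\eta_k\nabla\mathcal L(m^k)\right),\qquad t_k=\sum_{j<k}\eta_j,\tag{2}$$

where clip projects each coordinate onto $[-1,1]$. We assume

$$N^{-1}\sum_i(m_i^0)^2\le N^{-1/2},\qquad 0<\eta_k\le(1+t_k)/N^2 .\tag{3}$$

This allows $m^0=0$ as well as the small random initialization of Ref. [5].

*Main result.* Put $\kappa_*=\sqrt{2/(\pi\alpha)}$.

**Theorem.** *For every $K\ge10$ and $\theta>0$ there is $\alpha_0>0$ with the following property. Fix $\alpha\in(0,\alpha_0)$ and let $M=\lfloor\alpha N\rfloor$. With probability tending to one over the Gaussian matrix $A$, the statements below hold for every run of (2) that obeys (3), and for every iterate $m=m^k$ with $t_k=N^b$, $10\le b\le K$.*

*(i) The likelihood is nearly maximal and the distribution has concentrated:*
$$-\mathcal L(m)\le N^{1-b}\log^2N,\qquad |\pi\alpha\,s\log t_k-1|\le\theta .$$

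*(ii) With probability at least $1-1/N$, a sample $W\sim Q_m$ is a solution with margin at least $(1-3/\sqrt b)\,\kappa_*$. No point of $[-1,1]^N$ has margin above $(1+\theta)\kappa_*$.*

*(iii) At least $2^{sN-2}$ solutions with the margin in (ii) lie within Hamming distance $sN$ of $\operatorname{sign}(m)$. The vector $\operatorname{sign}(m)$ itself misclassifies at most a fraction $26s$ of the patterns.*

Taking $K=10$ gives a fixed interval of loads on which the rule works. With the largest rates allowed by (3), it takes $O(N^2\log N)$ iterations.

Taking $K$ large shows that the rule approaches the optimal trade-off between load and margin at small $\alpha$. That trade-off was previously attained by linear programming and rounding [8]. Part (ii) is thus a binary counterpart of the bias of gradient descent towards maximum margin for real weights [15].

*The role of stochasticity.* The dependence of (1) on the variance $s$ adds a multiple of $m$ to the gradient. After a change of time, an unclipped synapse obeys $dm_i/d\tau=m_i+v_i$. The first term drives it towards $\pm1$. The second is a Hebbian field produced by the least secure patterns. If this field stays small, the variance decays as $e^{-\tau}$ while the margin stays fixed, and the error probability collapses. The gradient therefore carries out the two tasks of discrepancy algorithms [16, 17]: it increases the norm and it protects the endangered constraints.

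*Why the dynamics does not stall.* A deterministic trajectory could approach a saddle at which $v_i=-m_i$ on a positive fraction of the synapses. The initial randomness does not rule this out, because a synapse that is clipped and later released has lost its initial condition.

We exclude stalling through a feedback between synapses and patterns. Saturation is non-linear, so it moves $m$ out of the span of its past values. The margins then receive Gaussian fluctuations that are independent of the past. The loss cannot increase, so the dynamics must cancel these fluctuations on the least secure patterns. This forces a new Gaussian field onto every unsaturated synapse, and the instability amplifies it.

The proof is in the Supplementary Material. It uses Gaussian conditioning [18, 19] for a growing number of iterations, as in Ref. [20]. The feedback argument and the induction that it closes are new.

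*Conclusions.* At small load, gradient ascent on a neuron with stochastic binary synapses reaches exact solutions. After long enough polynomial training, their margin is nearly optimal. Our $\alpha_0$ is very small, so the theorem neither confirms the value $0.63$ nor enlarges the range of loads accessible in polynomial time. It does not cover $\pm1$ patterns or learning rates that are of order one from the start. Zero error is proved for a sample from $Q_m$. For $\operatorname{sign}(m)$ we prove only a vanishing error fraction.

---

# Supplementary Material

## CONTENTS

I. A reference dynamics
II. Reduction to a single synapse
III. The Hebbian phase
IV. The saturation phase
V. Fresh disorder
VI. Distribution of the open synapses
VII. Closing the induction
VIII. Proof of the theorem

## I. A REFERENCE DYNAMICS

We first study a version of (2) that uses few matrix products. Section VIII shows that (2) stays close to it.

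*Conventions.* On both $\mathbb R^N$ and $\mathbb R^M$ we use $\langle a,a'\rangle=N^{-1}\sum a_ia_i'$, and we normalize $\|\cdot\|$ and $\|\cdot\|_1$ accordingly. The *mass* of a set of indices is its size divided by $N$.

We fix $K$, take $\alpha$ small, and then take $N$ large. The constants $c,C$ and those in $\lesssim$ do not depend on $\alpha$ or $N$. The symbol $o(1)$ denotes a quantity that tends to zero with $\alpha$, uniformly in time. The symbol $\Lambda$ denotes a power of $\log N$ that may change from line to line. Errors of size $O(N^{-c})$ are called *negligible*, and we omit them once they have been identified. Statements about $A$ hold with probability tending to one. In particular $\|A\|\le2$.

Let $\ell=-\log\Phi$ and $p=-\ell'>0$. Then $p'=-p(z+p)\in(-1,0)$. As $z\to+\infty$, we have $\ell\sim\Phi'/z$ and $p\sim\Phi'$, with relative errors $O(z^{-2})$. As $z\to-\infty$, we have $\ell\sim z^2/2$ and $p\sim|z|$.

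*Smoothing.* Put $g=Am$, $z=g/\sqrt s$ and $\gamma=N^{-1/1000}$. At time $t$, define $z'$ componentwise by $z'=z+\gamma(1+t)p(z')$, and set

$$y=\frac{p(z')}{\sqrt s},\qquad\lambda=\frac{\langle y,g\rangle}{s},\qquad F=\langle\mathbf 1,\ell(z')\rangle+\frac{\|z'-z\|^2}{2\gamma(1+t)}+\frac{\gamma}{1+t}.\tag{S1}$$

The first two terms of $F$ form a Moreau envelope of the loss. They decrease with $t$ at fixed $m$, and $-\nabla_mF=G:=\lambda m+A^\top y$. With $z$ in place of $z'$, the vector $G$ would equal $\nabla\mathcal L$.

The *grid times* are $(1+\gamma^5)^n-1$. Write $m_n,y_n,\lambda_n$ for the values at the $n$th grid time. The reference dynamics starts at $m=0$, and on the $n$th grid interval it solves

$$\dot m=[\lambda_nm+A^\top y_n]_m .\tag{S2}$$

The bracket sets to zero the outward components at coordinates equal to $\pm1$. On each interval, the solution is the clip of a linear combination of $m_n$ and $A^\top y_n$. We follow it while $t\le N^{2K}$ and $s\ge\log^{-2}N$. This takes at most $T\le\Lambda\gamma^{-5}$ steps.

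The shift $z'-z$ lies between $0$ and $|z|+\Lambda$, is 1-Lipschitz in $z$, and grows at most proportionally to $1+t$. Hence, within a grid interval,

$$\|y\|+|\lambda|\le\frac{\Lambda}{\gamma(1+t)},\qquad\|m-m_n\|\le\Lambda\gamma^4,\qquad\|y-y_n\|+|\lambda-\lambda_n|\le\frac{\Lambda\gamma^3}{1+t}.\tag{S3}$$

The delay contributes at most $\Lambda\gamma^2(1+t)^{-2}$ to $\dot F$, and the derivative of the last term of $F$ absorbs it. Thus $\dot F\le-\|\dot m\|^2$.

Define $\bar z$ by $\alpha\ell(\bar z)=F$, and define the *soft margin* $\kappa=\bar z\sqrt s$. Put $o_0=\mathbf 1/\sqrt\alpha$ and $\zeta=A^\top o_0$, which is a standard Gaussian vector. The energy inequality and Jensen's inequality give

$$\alpha p(\bar z)\frac{d\bar z}{dt}\ge\|\dot m\|^2,\qquad\kappa\le\frac{\langle\zeta,m\rangle}{\sqrt\alpha}\le\kappa_*,\tag{S4}$$

where the second statement holds up to negligible errors. Until Section VIII, $y$ and $\lambda$ stand for the delayed values $y_n$ and $\lambda_n$.

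## II. REDUCTION TO A SINGLE SYNAPSE

Apply Gram–Schmidt to the $m_n$, obtaining vectors $e_n$, and to the $y_n$, obtaining vectors $o_n$. Use the zero vector when no new direction appears. This agrees with the definition of $o_0$, because $y_0\propto\mathbf 1$.

**Lemma 1.** *There are independent standard Gaussian vectors $h^n\in\mathbb R^N$ and $\tilde h^n\in\mathbb R^M$ such that the linear maps $Yo_n=h^n$ and $Ze_n=\tilde h^n$ satisfy*

$$A^\top y_n=Yy_n+f_n,\quad f_n\in\operatorname{span}(m_0,\dots,m_n),\quad\|f_n\|\le\|Z^*y_n\|+N^{-0.4}\|y_n\|,$$
$$\|Am_n-Zm_n-Y^*m_n\|\le N^{-0.4}.\tag{S5}$$

*Proof.* Reveal $A^\top o_0,Ae_1,A^\top o_1,\dots$ in this order. Given the past, the component of each new product orthogonal to the directions already queried on the other side is a projected standard Gaussian. Complete it, using independent randomness, to a full Gaussian vector independent of the past. For nonzero $o_n$ and $e_n$ this gives

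$$A^\top o_n=h^n+\sum_{k\le n}\big(\langle o_n,\tilde h^k\rangle-\langle h^n,e_k\rangle\big)e_k,\qquad Ae_n=\tilde h^n+\sum_{k<n}\big(\langle e_n,h^k\rangle-\langle\tilde h^n,o_k\rangle\big)o_k .$$

Every inner product of one of these Gaussians with an earlier unit vector is at most $N^{-1/2}\log N$ in absolute value. There are $O(T^2)$ such products, and they make up the stated errors. ∎

*The scalar process.* Identify the span of the $o_n$ with a coordinate subspace of $\mathbb R^T$, and write $f_n=\sum_{k\le n}c_{nk}m_k$. Fix the realized values of all the coefficients. For $h\in\mathbb R^T$, define a scalar path $m(t;h)$ by

$$\dot m=[\lambda_nm+y_n\cdot h+f_n]_m,\qquad f_n=\sum_{k\le n}c_{nk}m_k .$$

Synapse $i$ follows this path with $h=(h^n_i)_n$.

We use the following theorem of Goldberg and Jerrum [21]. A family of sets with $k$ real parameters, whose membership test takes $k'$ arithmetic operations and comparisons, has VC dimension $O(kk')$. Our paths take $O(T^2)$ parameters and operations. By the VC inequality, empirical masses and Gaussian probabilities of the resulting sets differ by at most $N^{-0.48}$, except with probability $N^{-10}$. This holds for all values of the coefficients at once, so their dependence on $A$ does no harm.

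From now on, $\mathbb E$ and $\mathbb P$ refer to a standard Gaussian $h$. We discard the set where $|h|>N^{0.1}$ or some $|f_n|>N^{0.1}\|y_n\|$. By Markov's inequality for its empirical mass, it has probability at most $N^{-0.19}$. Integrating over level sets gives, up to negligible errors,

$$s=\mathbb E(1-m^2),\qquad Y^*m=\mathbb E[hm].$$

In the same way, the second moments of $f_n$ and $\dot m$ are at most their empirical values.

The VC inequality also applies to half-spaces on the pattern side, conditionally on the past. It gives $\|Z\|\lesssim\sqrt\alpha$ and, for every $B\ge1$,

$$\|Z^*y\|\le B\|y\|_1+C(e^{-B^2/4}+N^{-0.2})\|y\|.\tag{S6}$$

It also gives

$$\operatorname{mass}\{q+Za\le x\}=\big\langle\mathbf 1,\Phi\big((x-q)/\|a\|\big)\big\rangle+O(N^{-0.48}),\tag{S7}$$

uniformly over $n$, $x\in\mathbb R$, $q\in\operatorname{span}(\tilde h^1,\dots,\tilde h^n,o_0,\dots,o_{n-1})$ and nonzero $a\in\operatorname{span}(e_k:k>n)$.

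*Linear paths.* A path *touches* when $|m|=1$. Let $\mathcal N$ be the event that it has not touched up to the current time. Remove the clipping from the recursion, including from its memory terms. The result is a linear path $x=\xi(t)\cdot h$ with memory terms $\varphi_n\cdot h$, where

$$\dot\xi=\lambda\xi+y+\varphi_n.\tag{S8}$$

On $\mathcal N$ we have $m=x$ and $f_n=\varphi_n\cdot h$.

We can also remove the clipping only after a grid time $r$, say the $n$th. Let $P_r$ be the projection onto the *future coordinates* $h^k$, $k\ge n$. The resulting path $x_r$ agrees with $m$ until the first touch at or after $r$. It is affine in the future coordinates, with gradient

$$\xi_r=P_r\xi\quad\text{for every history before }r.\tag{S9}$$

Indeed, this gradient and $P_r\xi$ satisfy the same linear recursion, and both vanish up to time $r$.

## III. THE HEBBIAN PHASE

Write $y=y_\parallel o_0+y_\perp$ with $y_\perp\perp o_0$, and note that $\zeta=h^0$. Define $R$ by $\dot R=\lambda^+R+y_\parallel$ and $R(0)=0$, where $\lambda^\pm$ are the positive and negative parts of $\lambda$. Then $m^*=\operatorname{clip}(R\zeta)$ solves $\dot m^*=[\lambda^+m^*+y_\parallel\zeta]_{m^*}$. Put $R_0=\alpha^{-1/10000}$.

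**Lemma 2.** *There is a grid time $t_{\rm H}\le C(\alpha)$ with $R(t_{\rm H})\in[R_0/3,R_0]$ and the following properties.*

*(a) On $[0,t_{\rm H}]$ we have $\|m-m^*\|+|\xi-Ro_0|\le\alpha^{0.23}$, and the curve $\xi-Ro_0$ has length at most $R_0^5$.*

*(b) The variable $D=\sup_{t\le t_{\rm H}}|m-m^*|$ satisfies $\mathbb ED\le\alpha^{0.2}$ and $\mathbb P(D>\alpha^{0.005})\le\alpha^{0.98}$.*

*(c) $\kappa(t_{\rm H})\ge\kappa_*(1-CR_0^{-2})$.*

*Proof.* Let $A_\perp$ be $A$ followed by the projection orthogonal to $o_0$. It is independent of $\zeta$. Standard Gaussian singular value bounds and union bounds give three facts.

- We have $\|A_\perp\operatorname{clip}(R\zeta)\|\lesssim\sqrt\alpha$ for all $R\le R_0$.
- Restricted to the synapses with $|\zeta_i|\le1/(2R_0)$, the map $A^\top$ has smallest singular value at least $cR_0^{-3/2}$.
- Restricted to any set of synapses of mass at most $\alpha^{0.1}$, it has norm $O(\alpha^{0.04})$.

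Put $d=m-m^*$. We work while $R\le R_0$, $\|d\|\le\alpha^{0.1}$ and $t\le\log N$. Then $s\gtrsim1/R_0$, the last two terms of $F$ are negligible, and

$$|\lambda|\lesssim R_0\|y\|,\qquad\lambda^-\lesssim R_0(\|d\|+\sqrt\alpha)\|y\|.$$

*Total force.* The synapses with $|\zeta_i|\le1/(2R_0)$ are unclipped, apart from a set of mass $4\|d\|^2$. Their velocity is $A^\top((\lambda^+R+y_\parallel)o_0+y_\perp)+\lambda d-\lambda^-m^*$. The facts above therefore give $\|\dot m\|\gtrsim R_0^{-3/2}\|y\|$.

We also have $\|p(z')\|\gtrsim\sqrt\alpha\,p(\bar z)$. Indeed, the patterns with $\ell(z')\ge\ell(\bar z)/4$ carry at least half of $F$, and on them $p^2/\ell\gtrsim p(\bar z)^2/\ell(\bar z)$. Now (S4) gives

$$\int\|y\|\,dt\lesssim R_0^3\sqrt\alpha\,\bar z\lesssim R_0^{3.5}.\tag{S10}$$

Since $\|y\|\ge c(\alpha)>0$, the elapsed time is at most $C(\alpha)$.

*Distance from $m^*$.* The entries of $y$ are a decreasing function of those of $g$, so $\mathcal B:=-\langle y_\perp,g\rangle\ge0$. We have $s\lambda=y_\parallel\langle\zeta,m\rangle-\mathcal B$. Clipping does not increase distances, so

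$$\tfrac12\tfrac{d}{dt}\|d\|^2\le\lambda^+\|d\|^2+\lambda^-\|d\|-\mathcal B+C\sqrt\alpha\|y\|\le\big(\lambda^++Cy_\parallel1_{R\le1}\big)\|d\|^2+C\sqrt\alpha\|y\| .$$

The second step uses $\|d\|\le s$ and $\langle\zeta,m\rangle\ge-2\|d\|1_{R\le1}$.

While $R\le1$, we have $\lambda^+\lesssim y_\parallel\le\dot R$. Afterwards $\lambda^+\le\dot R/R$. Hence $\exp\int\lambda^+\lesssim R_0$, and Gronwall's inequality gives $\|d\|\lesssim\alpha^{0.249}$. It follows that $R$ reaches $R_0$ before the other stopping conditions occur, and that $\int\lambda^-\lesssim\alpha^{0.24}$.

*Individual paths.* Put $\Xi(t)=\int_0^ty_\perp$, and suppose that $|\Xi|\le\alpha^{0.22}$ up to the current time. Apply Gronwall's inequality on each excursion of $m-m^*$ away from zero, where clipping can only reduce the difference. This gives

$$D\lesssim R_0\Big(\sup|\Xi\cdot h|+\int|f_n|\,dt+\int\lambda^-dt\Big).$$

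By (S10), the curve $\Xi$ has length $O(R_0^{3.5})$. Dudley's bound and Gaussian concentration show that $\sup|\Xi\cdot h|$ has mean $O(\alpha^{0.21})$ and Gaussian tails on that scale. Also $\mathbb E(\int|f_n|)^2\lesssim\alpha R_0^7$. This proves (b) up to the current time.

The event $\{|\zeta|\le1/(2R_0),\,D<1/2\}$ lies in $\mathcal N$. The integral of $(a\cdot h)^2$ over it is at least $cR_0^{-3}|a|^2$ for every $a$. On this event $m-m^*=(\xi-Ro_0)\cdot h$ and $f_n=\varphi_n\cdot h$. Consequently $|\xi-Ro_0|\lesssim\alpha^{0.24}$ and $|\varphi_n|\lesssim\alpha^{0.49}\|y\|$. Integrating the part of (S8) orthogonal to $o_0$ gives $|\Xi|\lesssim\alpha^{0.23}$. This improves the assumption on $\Xi$, so (b) holds throughout. Part (a) follows, with the length bound coming from (S8) and (S10).

*Choice of $t_{\rm H}$.* While $R$ goes from $R_0/2$ to $R_0$, we have $\dot R\lesssim R_0^2y_\parallel$, so $\int y_\parallel\gtrsim1/R_0$. By (S10), one of these steps has $\|y\|\lesssim R_0^5y_\parallel$. Take its grid time as $t_{\rm H}$.

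By the Paley–Zygmund inequality, a fraction at least $cR_0^{-10}$ of the patterns then have $p(z')\gtrsim R_0^{-5}p(\bar z)$. They satisfy $g_\mu\le\kappa+C\sqrt{\log R_0}$. Since $\|g-\langle\zeta,m^*\rangle o_0\|\lesssim\alpha^{0.249}$, one of them also satisfies $\sqrt\alpha\,g_\mu\ge\langle\zeta,m^*\rangle-\alpha^{0.2}$. Finally $\langle\zeta,m^*\rangle=\sqrt{2/\pi}-O(R_0^{-2})$, which proves (c). ∎

## IV. THE SATURATION PHASE

For $t\ge t_{\rm H}$ we use the clock

$$d\tau=\bar\lambda\,dt,\qquad\bar\lambda=\alpha\bar zp(\bar z)/s,\qquad\tau(t_{\rm H})=\tau_0:=\log R(t_{\rm H}).$$

Put $\psi=y/\bar\lambda$, $\rho=\|\psi\|$ and $f=f_n/\bar\lambda+(\lambda/\bar\lambda-1)m$. The scalar dynamics and (S4) become

$$u:=\frac{dm}{d\tau}=[m+v]_m,\qquad v=\psi\cdot h+f,\qquad\frac{d\log\bar z}{d\tau}\ge\frac{\mathbb Eu^2}{s}.\tag{S11}$$

On $\mathcal N$, write $f=(\beta\xi+\varphi_\perp)\cdot h$ with $\varphi_\perp\perp\xi$. With $\omega=\psi+\varphi_\perp$, equation (S8) becomes

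$$d\xi/d\tau=(1+\beta)\xi+\omega.\tag{S12}$$

A path is *settled* if it has touched since the last time that $|m|\le1/2$. Otherwise it is *open*, and $\mathcal O$ denotes this event. A *return* is a passage from settled to open. The *depth* of a path is $1-|m|$. Define

$$\chi=\frac{\mathbb E[1-m^2;\mathcal O^c]}s,\qquad X=\rho^2+\frac{\mathbb E[u^2;\mathcal O^c]}s,\qquad\varepsilon=\sqrt{\alpha e^{-\tau}},\qquad J=e^{-1.8\tau}+\varepsilon^{0.9}.$$

We have $\tau\asymp\log(1/\varepsilon)$. Write $\tilde O(x)$ for $O(\tau^Cx)$, and write $\Delta$ for a quantity of the form $e^{-2\tau}+\tau^C\varepsilon$. Terms of size $e^{-c\tau^2}$ are smaller than every power of $\varepsilon$ that we use, and we usually omit them. In particular, by truncation, a factor $|a\cdot h|$ with $|a|=1$ costs at most a factor $\tau$ in the expectations below. A time is *calm* if $\rho\le e^{-\tau/10}$.

**Proposition 3.** *Let $s_*=\frac23\sqrt{2/\pi}$. For every $\tau^*$ up to the time at which $\bar z^2=3K\log N$, and every $\tau\in[\tau_0,\tau^*]$,*

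$$\Big|\frac{se^\tau}{s_*}-1\Big|+\Big|\frac\kappa{\kappa_*}-1\Big|\le\frac1{\tau_0},\qquad\int_\tau^{\tau^*}\big(X+\beta^2+|\varphi_\perp|^2\big)\le J(\tau).\tag{H}$$

Lemma 2 gives (H), with room to spare, at $\tau^*=\tau_0$. By continuity, it suffices to assume (H) for some $\tau^*$ and derive it with both right sides halved. This occupies Sections IV–VII.

Under (H) we have $s\asymp e^{-\tau}$, $\bar z\asymp1/\varepsilon$ and $1/s\lesssim\alpha\log N$. Moreover

$$N^{-o(1)}\le(1+t)\bar\lambda\le\Lambda.\tag{S13}$$

Both bounds come from $t=t_{\rm H}+\int d\tau/\bar\lambda$. For the upper bound, $\bar zp(\bar z)$ is nonincreasing. For the lower bound, $\bar z$ changes by a factor $1+o(1)$ over an interval of length $1/\tau_0$, so $\bar\lambda$ changes by a factor $N^{o(1)}$. It follows that the stopping conditions of Section I do not occur, and that the delay (S3) remains negligible in the new clock.

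**Lemma 4.** *We have*

$$\|\psi\|_1=\frac s\kappa\big(1+\tilde O(\varepsilon^2)(1+\rho)\big),\qquad\langle\psi,g\rangle,\ \langle\psi,|g|\rangle=s\big(1+\tilde O(\varepsilon^2)(1+\rho)\big),\tag{S14}$$
$$\|Z^*\psi\|+(\mathbb Ef^2)^{1/2}\le\tilde O(\varepsilon\sqrt s)(1+\rho).\tag{S15}$$

*Put $\kappa_\pm=\kappa(1\pm2\tau^2/\bar z^2)$. Then $\|(\kappa_--g)_+\|\le e^{-c\tau^2}$. At calm times, $\operatorname{mass}\{g\le\kappa_+\}\gtrsim\varepsilon^2s/\rho^2$.*

*Proof.* We have $\psi=(s/\alpha\kappa)\,p(z')/p(\bar z)$, and $\|z'-z\|$ is negligible. Split the patterns according to whether $z'-\bar z$ lies above, inside or below the interval $[-\tau^2/\bar z,\tau^2/\bar z]$.

The upper patterns contribute a relative amount $e^{-c\tau^2}$ to $F$ and to the sums in (S14).

The lower patterns have mass at most $\alpha e^{-\tau^2/2}$, by Markov's inequality for $\ell(z')$. Also $\|z'_-\|^2\lesssim F$. This gives the bound on $(\kappa_--g)_+$. By Cauchy–Schwarz and $\ell(z)\lesssim(1+|z|)p(z)$, the lower patterns contribute a relative amount $\rho e^{-c\tau^2}$ to $F$ and to the sums.

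By (S13), the second term of $F$ has relative size at most $\min(1,\Lambda\gamma\rho^2)\le\Lambda\sqrt\gamma\,\rho$, and the third has negligible relative size.

On the middle patterns, $z'/\bar z=1+O(\tau^2/\bar z^2)$, and $p(z')/p(\bar z)$ equals $\ell(z')/\ell(\bar z)$ with the same relative error. Since $F=\alpha\ell(\bar z)$, this proves (S14).

Now $s/\kappa\asymp\varepsilon\sqrt s$ and $\lambda/\bar\lambda=\langle\psi,g\rangle/s$. So (S15) follows from (S6) with $B=\tau$. The last assertion is Cauchy–Schwarz for $\psi$ on $\{g\le\kappa_+\}$. ∎

The next inequality will be used repeatedly. While $1/2\le|m|<1$,

$$\frac{d|m|}{d\tau}\ge\frac12-|v|\ge\frac14-v^2 .\tag{S16}$$

The same holds for an unclipped path $x$ while $|x|\ge1/2$, with its force $\tilde v=dx/d\tau-x$.

Choose grid times $\tau_0<\tau_1<\cdots$ with gaps in $[1,2]$. Let $I_j=[\tau_{j-1},\tau_j]$, cut off at the current time, and let $V_j=\|v\|_{L^2(I_j)}$. For $j\ge1$, let $w_j$ be $0$ if $V_j\le10^{-3}$, $1$ if $V_j\ge2\cdot10^{-3}$, and linear in $V_j$ in between. Let $w_0=1\{D>\alpha^{0.005}\}$. Each $w_j$ is determined by the path up to time $\tau_j$. Tildes denote the same quantities for an unclipped path. Finally, put $\varepsilon_j=\varepsilon(\tau_j)$ and $\mu_j=\varepsilon_j^{1.95}e^{-\tau_j}$.

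**Lemma 5.** *Let $N_j$ be the number of returns in $I_j$. For every unit vector $a$,*
$$\mathbb E[(1+(a\cdot h)^2)w_j]+\mathbb E[(1+|a\cdot h|)N_j]\lesssim\mu_j .$$
*Also $\chi(\tau_0)\le\alpha^{0.1}$, and at calm times $\chi\le o(1)X+C\Delta$.*

*Proof.* By (H) and Gaussian concentration, $\|\psi\cdot h\|_{L^2(I_j)}$ exceeds $1/(2\tau_0)$ with probability at most $e^{-c\tau_j^2}$. Together with (S15), this gives

$$\mathbb E[1+V_j^2;\,V_j\ge1/\tau_0]=\tilde O(\varepsilon_j^2e^{-\tau_j}).\tag{S17}$$

This estimate and Lemma 2(b) give the bound for $w_j$.

Since $|m^*|$ is nondecreasing, a path that touched before $\tau_0$ keeps depth at most $2D$ until $\tau_0$. This bounds $\chi(\tau_0)$.

By (S16), a return requires $\int|v|\ge0.4$ over a preceding settled interval of length at most one, contained in $[\tau_0,\tau^*]$. These intervals are disjoint for different returns. The only exception is one return in $I_1$ when $w_0=1$. So (S17) gives the bound for $N_j$.

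By (S16) and (S17), settled paths have depth $o(1)$ outside a set of probability $O(s\Delta)$. At calm times we also have $\mathbb P(|v|>1/4)\lesssim s\Delta$. Every remaining settled path with positive depth has $|u|\ge1/4$, and hence $1-m^2\le o(1)u^2$. ∎

If $|x|\ge1$ at some time in $[\tau_0,\tau]$ and all the subsequent $\tilde V_l$ are at most $10^{-2}$, then (S16) gives

$$|x(\tau)|\ge1-\tilde V^2,\qquad\tilde V^2:=\int_{(\tau-1)\vee\tau_0}^\tau\tilde v^2 .\tag{S18}$$

Let $\Sigma=\{|\xi(\tau)\cdot h|<1\}$, a slab that contains $\mathcal N$, and let $e=\xi/|\xi|$. By (S12), (H) and Lemma 2, we have $|\xi|=e^\tau(1+O(\alpha^c))$ and $e=o_0+o(1)$. Therefore

$$\mathbb P(\Sigma)=(\tfrac32+o(1))s,\qquad\mathbb E[1-x^2;\Sigma]=s_*e^{-\tau}(1+O(\alpha^c)).\tag{S19}$$

**Lemma 6.** *Conditionally on $\Sigma$, the path lies in $\mathcal N$ and all its $w_j$ vanish, except with probability $O(J+e^{-\alpha^{-c}})$. Moreover*

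$$|\beta|+|\varphi_\perp|\le\tilde O(\varepsilon)(1+\rho).\tag{S20}$$

*Proof.* Conditioning on $\Sigma$ leaves the part of $h$ orthogonal to $e$ Gaussian, and it makes $x(\tau)$ almost uniform on $(-1,1)$.

Use Gaussian concentration together with (H) and Lemma 2(a). Outside conditional probability $e^{-\alpha^{-c}}$, every $\|\omega\cdot h\|_{L^2(I_l)}$ is at most $10^{-4}$, and $|x-R\zeta|\le\alpha^{0.1}$ before $\tau_0$. Solving (S12) backwards then gives $|x|\le2$ on $[\tau_0,\tau]$. Hence the force $\tilde v=\beta x+\omega\cdot h$ has all $\tilde V_l\le10^{-3}$.

By (S16) and (S18), an earlier touch now forces $|x(\tau)|\ge1-\tilde V^2-2\alpha^{0.1}1_{\tau\le\tau_0+1}$. Integrating first over $x(\tau)$ shows that this has conditional probability $O(J)$. This proves the first claim.

On $\mathcal N$ we have $f=\beta x+\varphi_\perp\cdot h$. Given $\Sigma$, this expression exceeds $c(|\beta|+|\varphi_\perp|)$ in absolute value with probability at least $1/10$. Thus $\mathbb Ef^2\gtrsim s(|\beta|+|\varphi_\perp|)^2$, and (S15) gives (S20). ∎

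## V. FRESH DISORDER

Lemma 6 controls the paths that have never touched. A path that returns needs new randomness in order to leave the interior again. By (S9), one lower bound on $\xi_r$ provides it for all histories.

**Lemma 7.** *Let $r=\tau_j$. If $r+0.6\log(1/\varepsilon_j)+1\le\tau\le\tau^*$, then*
$$|\xi_r(\tau)|\gtrsim\Gamma_j:=\varepsilon_j^{1.1}e^{\tau-r}.$$

*Proof.* By (H), there is a time $\sigma$ in the unit interval starting at $r+0.6\log(1/\varepsilon_j)$ with $X(\sigma)\lesssim J(\sigma)$. This time is calm, and

$$J(\sigma)\lesssim\varepsilon_j^{1.08},\qquad s(\sigma)\asymp\varepsilon_j^{0.6}s(r).$$

It suffices to prove $|\xi_r(\sigma)|\ge\varepsilon_j^{1/2}$. Indeed, (S12) gives
$$\xi_r(\tau)=e^{\int_\sigma^\tau(1+\beta)}\big(\xi_r(\sigma)+O(J(\sigma)^{1/2})\big).$$
We bound the vector $b=P_r\mathbb E[h\,m(\sigma)]$ from below and from above.

*Saturation creates a new direction.* Let $U$ be the span of the iterates up to time $r$. On paths untouched at time $r$, every element of $U$ is a linear function of $h$. Given $x(r)$, such a function equals $c_1x(r)$, for some real $c_1$, plus a symmetric Gaussian variable. For any $c_1$, we have $|1-c_1x|\ge1/2$ on one of the intervals $[0.1,0.2]$ and $[0.8,0.9]$.

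On the other hand, by Lemma 6 and (S17), all but $o(s(r))$ of the probability with $x(r)\in[0.1,0.9]$ is untouched at $r$ and has $m(\sigma)\ge0.9$. So $m(\sigma)$ differs from any given linear function by at least $0.4$ on a set of probability $cs(r)$ that is untouched at $r$. The uniform estimate of Section II gives

$$\operatorname{dist}(m(\sigma),U)^2\gtrsim s(r).$$

*The new fluctuations must be cancelled.* By (S5), $g(\sigma)=q+Za+b$, where $q$ and $a$ are as in (S7) and $\|a\|^2\gtrsim s(r)$. Put $d=\sqrt{s(r)}/r$. For every $x$, we have $\Phi(x+4d/\|a\|)\le C\Phi(x)+e^{-r^2/4}$. So (S7) gives

$$\operatorname{mass}\{q+Za\le\kappa+2d\}\lesssim\operatorname{mass}\{q+Za\le\kappa-2d\}+e^{-r^2/4}.$$

Here $\kappa=\kappa(\sigma)$, and $d\gg\kappa_+-\kappa_-$. By Lemma 4, the mass of $\{g\le\kappa-d\}$ is at most $e^{-cr^2}$, while the mass of $\{g\le\kappa+d\}$ is at least $c\,\varepsilon(\sigma)^2s(\sigma)/J(\sigma)$. Hence $|b_\mu|\ge d$ on a set whose mass is at least a constant times the latter quantity. Since $\varepsilon(\sigma)^2s(r)\asymp\varepsilon_j^2s(\sigma)$, we obtain

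$$|b|\gtrsim s(\sigma)\,\varepsilon_j^{0.46}/r.\tag{S21}$$

*Cancellation requires sensitivity to the future coordinates.* Suppose that $|\xi_r(\sigma)|<\varepsilon_j^{1/2}$. Let $m'$ be the path obtained by changing the sign of $P_rh$. Then $|b|\lesssim r\,\mathbb E|m(\sigma)-m'(\sigma)|$.

Discard the event that either path has some $V_l>10^{-3}$ with $l>j$. By (S17) it has probability $\tilde O(\varepsilon_j^2s(r))$. Until one of the two paths touches, their difference is $2\xi_r\cdot h$. Solve (S12) backwards and use Gaussian concentration. Outside probability $e^{-cr^2}$, this difference is at most $1/50$ on $[r,\sigma]$ and is $O(r\varepsilon_j^{1/2})$ on $[\sigma-1,\sigma]$.

If one path touches, then by (S16) both stay near the same endpoint, and their final difference is at most the sum of their depths. A path that has touched is settled at $\sigma$. If the other has not touched by then, the first touch occurred after $\sigma-1$, and the depth of the untouched path is $O(r\varepsilon_j^{1/2})+\int_{\sigma-1}^\sigma v^2$.

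Remaining untouched on $[r,\sigma]$ forces $|m(\sigma-1)|\le0.9$, which has probability $O(s(\sigma))$. Lemma 5 gives $\chi(\sigma)\lesssim J(\sigma)$. Altogether

$$|b|\le\tilde O\big(s(\sigma)(\varepsilon_j^{1/2}+J(\sigma))+\varepsilon_j^2s(r)\big)=\tilde O\big(s(\sigma)\varepsilon_j^{1/2}\big).$$

This contradicts (S21). ∎

## VI. DISTRIBUTION OF THE OPEN SYNAPSES

We now show that the open paths are essentially those of the slab, and that their positions are almost uncorrelated with every Gaussian field.

**Lemma 8.** *For every unit vector $a$,*

$$\mathbb E\big[1+(a\cdot h)^2;\,(\mathcal O\cup\Sigma)\setminus\mathcal N\big]\lesssim\alpha^cs,\qquad\big|\mathbb E[(a\cdot h)\,m;\mathcal O]\big|\lesssim s\sqrt\Delta.\tag{S22}$$

*Proof.* Put $\bar w_j=\prod_{l>j}(1-w_l)$. We classify paths by their last strong disturbance, using

$$1=(1-w_0)\bar w_0+\sum_{j\ge0}w_j\bar w_j .$$

On the support of the first term, (S16) shows that $\mathcal O$ coincides with $\mathcal N$. Call an index $j$ *old* if $\Gamma_j\ge\tau$, and *recent* otherwise. The definitions give

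$$\mu_j/s\asymp\varepsilon_j^{0.85}\Gamma_j\le\varepsilon^{0.54}\Gamma_j^{1.27},\tag{S23}$$

where the inequality uses $\varepsilon_j^{1.55}=\varepsilon\,\Gamma_j^{1/2}$.

*Recent indices.* By Lemma 5 and (S23), these terms contribute $\tilde O(s\varepsilon^{0.54})$ to either expectation over $\mathcal O$.

*Old indices.* Let $r=\tau_j$. Where $\bar w_j>0$, (S16) shows that a path is open exactly when it has not touched in $[r,\tau]$. In that case $m=x_r$.

We integrate first along lines parallel to $\xi_r(\tau)$. The weight $w_j$ is constant on such a line. By Lemma 7, the condition $|x_r(\tau)|<1$ defines a segment of length $O(1/\Gamma_j)$. The contribution of $j$ to the first expectation is therefore $O(\mu_j/\Gamma_j)=O(s\varepsilon_j^{0.85})$. Summing over $j$, and using Lemma 6 and Cauchy–Schwarz on $\Sigma\setminus\mathcal N$, proves the first bound.

For the second bound, note that the force of $x_r$ has gradient $\beta\xi_r+P_r\omega$. Also $|\xi_r(\tau')|\lesssim e^{\tau'-\tau}|\xi_r(\tau)|+1$ for $\tau'\le\tau$. By (S20) and (H), the oscillations of the $\tilde V_l$ along a segment sum to at most $\tilde O(\varepsilon)+O(1/\Gamma_j)$. The oscillation of $\tilde V$ is $O(\sqrt J)$.

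Replace $\bar w_j1_{\mathcal O}$ by $\tilde{\bar w}_j1\{|x_r(\tau)|<1\}$. By (S18), these differ only where $\tilde{\bar w}_j>0$ and $1-\tilde V^2\le|x_r(\tau)|<1$. On a segment that contains such a point, all $\tilde V_l$ with $l>j$ are small. Its middle half $|x_r(\tau)|\le1/2$ therefore consists of paths untouched in $[r,\tau]$, on which $\tilde v=v$. Since $\Gamma_j\ge\tau$, the Gaussian density varies by a bounded factor along the segment, outside a set of probability $e^{-c\tau^2}$. So the set where the replacement matters has probability at most

$$C\,\mathbb E\Big[J+\int_{\tau-1}^\tau v^2;\ |m(\tau)|\le\tfrac12\Big]=\tilde O(sJ).$$

After the replacement, parametrize the segment by $x=x_r(\tau)\in(-1,1)$. The integrand is $x$ times the product of $\tilde{\bar w}_j$, $a\cdot h$ and the one-dimensional Gaussian density. This product oscillates by at most $(\tilde O(\varepsilon)+C/\Gamma_j)(1+|a\cdot h_\perp|)$, where $h_\perp$ is the component of $h$ orthogonal to the line. Since $\int_{-1}^1x\,dx=0$, the contribution of $j$ is at most

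$$C\frac{\mu_j}{\Gamma_j}\Big(\tilde O(\varepsilon)+\frac1{\Gamma_j}\Big)+\tilde O(sJ).\tag{S24}$$

There are $O(\tau)$ indices. By (S23), their total is $\tilde O(s\varepsilon^{0.54}+sJ)\lesssim s\sqrt\Delta$.

*The first term.* If $s\ge\alpha^3$, Lemma 6 lets us replace this term by $\mathbb E[(a\cdot h)x;\Sigma]=O(s^2)$, with error $\tilde O(sJ)$. If $s<\alpha^3$, then $j=0$ is old and $1/\Gamma_0\lesssim\alpha^{-0.6}s$. Repeat the argument for old indices with $1-w_0$ in place of $w_0$. This gives (S24) with $1$ in place of $\mu_0$, which is again $O(s\sqrt\Delta)$. ∎

## VII. CLOSING THE INDUCTION

A strong Hebbian field makes the soft margin grow. Convexity limits this growth in terms of the field at an earlier time. Comparing the two estimates shows that the field decays.

*Lower bound on the growth.* By Lemma 2, (S16) and (S17), $m$ is within $o(1)$ of $\operatorname{sign}\zeta$ in $L^2$. Hence $\mathbb E[hm]=\sqrt{2/\pi}\,e+o(1)$. Pairing (S5) with $\psi$ and using Lemma 4 gives $(e\cdot\psi)^2\lesssim\Delta+o(\rho^2)$. By (S19) and (S22),

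$$\mathbb E[(\psi\cdot h)^2;\mathcal O]\ge s\big((\tfrac32-o(1))\rho^2-C\Delta\big).$$

On $\mathcal O$ we have $u=m+v$. So (S15) and (S22) give

$$\mathbb E[vu;\mathcal O]\ge s(1.495\rho^2-C\Delta),\qquad|\mathbb E[mu;\mathcal O]|\lesssim s(1+\rho),\qquad\mathbb Eu^2\lesssim s(1+X).$$

Let $s_{\mathcal O}=\mathbb E[1-m^2;\mathcal O]=(1-\chi)s$. By (S19) and (S22),

$$s_{\mathcal O}=s_*e^{-\tau}(1+O(\alpha^c)),\tag{S25}$$

so $\chi=o(1)$. Paths leave $\mathcal O$ only when $1-m^2=0$, and returns increase $s_{\mathcal O}$. Thus $ds_{\mathcal O}\ge-2\mathbb E[mu;\mathcal O]\,d\tau$. Combining this with (S11),

$$\frac{d}{d\tau}\log\big(\bar z\sqrt{s_{\mathcal O}}\big)\ge\frac{\mathbb E[u^2;\mathcal O^c]+\mathbb E[vu;\mathcal O]}s-\chi\,\frac{\mathbb E[mu;\mathcal O]}{s_{\mathcal O}} .$$

The last term is $O((1+\rho)\chi)$. At calm times it is controlled by Lemma 5. By (H), the integral of $1+\rho$ over all other times is $o(1)$. Since $\kappa=\bar z\sqrt{s_{\mathcal O}/(1-\chi)}$, we obtain, for $\tau_0\le\sigma\le\tau\le\tau^*$,

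$$\log\frac{\kappa(\tau)}{\kappa(\sigma)}\ge\int_\sigma^\tau\big((1-o(1))X+0.495\rho^2\big)+\frac{\chi(\tau)}2-\chi(\sigma)-o(1)\sup_{[\sigma,\tau]}\chi-C\Delta(\sigma).\tag{S26}$$

Take $\sigma=\tau_0$. By (S4) and Lemma 2(c), the left side is at most $Ce^{-2\tau_0}$. Therefore

$$\int_{\tau_0}^{\tau^*}X+\sup\chi+\sup|\kappa/\kappa_*-1|\lesssim e^{-2\tau_0}.\tag{S27}$$

Together with (S25), this improves the first half of (H).

*Upper bound on the growth.* Let $\sigma$ be calm. By Lemma 4,

$$\frac{\kappa(\tau)}{\kappa(\sigma)}-1\le\frac{\langle\psi(\sigma),g(\tau)-g(\sigma)\rangle}{s(\sigma)}+C\Delta(\sigma).$$

Insert (S5). Since $\|m(\tau)-m(\sigma)\|\lesssim\sqrt{s(\sigma)}$, the $Z$ term contributes $O(\Delta(\sigma))$ by (S15). The $Y^*$ term is $\psi(\sigma)\cdot\int_\sigma^\tau\mathbb E[hu]\,/s(\sigma)$.

For open paths, (S15), (S19) and (S22) give $|\mathbb E[hu;\mathcal O]|\le s\big((\frac32+o(1))\rho+C\sqrt\Delta\big)$.

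For settled paths, $|\int_\sigma^\tau u1_{\mathcal O^c}|$ is at most the number of returns plus the depths at those endpoints at which the path is settled. By Lemma 5, and because $\sigma$ is calm, this contributes at most $o(1)(\chi(\sigma)+\chi(\tau))+C\Delta(\sigma)$.

Finally,
$$\rho(\sigma)\int_\sigma^\tau e^{\sigma-\tau'}\rho(\tau')\,d\tau'\le\frac{\rho(\sigma)^2}4+\frac12\int_\sigma^\tau\rho^2 .$$
Collecting these estimates,

$$\log\frac{\kappa(\tau)}{\kappa(\sigma)}\le0.378\rho(\sigma)^2+0.751\int_\sigma^\tau\rho^2+o(1)\big(\chi(\sigma)+\chi(\tau)\big)+C\Delta(\sigma).\tag{S28}$$

*Comparison.* Combine (S26) and (S28), and bound $\chi(\sigma)$ by Lemma 5. This gives

$$0.74\int_\sigma^\tau X+\frac{\chi(\tau)}3\le0.38X(\sigma)+C\Delta(\sigma)+o(1)\sup_{[\sigma,\tau]}\chi .$$

Taking the supremum over $\tau$ shows that $\sup_{[\sigma,\tau^*]}\chi\lesssim X(\sigma)+\Delta(\sigma)$. Hence $I(\sigma)=\int_\sigma^{\tau^*}X$ satisfies

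$$I(\sigma)\le0.52X(\sigma)+C\Delta(\sigma).$$

This also holds when $\sigma$ is not calm, because then $X(\sigma)\ge e^{-\sigma/5}\gg J(\sigma)$. Thus $I'\le-1.92I+C\Delta$. With the initial bound (S27),

$$I(\tau)\lesssim e^{-1.92\tau}+\tilde O(\varepsilon)=o(J(\tau)).$$

By (S20), the integral of $\beta^2+|\varphi_\perp|^2$ from $\tau$ to $\tau^*$ is $\tilde O(\varepsilon^2)$. This improves the second half of (H) and proves Proposition 3. ∎

We record one more consequence. For $\tau\ge\tau_0+1$, choose $\sigma\in[\tau-1,\tau]$ with $X(\sigma)\lesssim J(\tau)$. The bound on $\sup\chi$ above gives

$$\chi(\tau)\lesssim J(\tau).\tag{S29}$$

## VIII. PROOF OF THE THEOREM

By (S13), the reference dynamics runs beyond $t=N^K$. For $t=N^b$ with $10\le b\le K$, it has $\bar z^2=(2+o(1))\log t$. Hence

$$s=\frac{\kappa^2}{\bar z^2}=\frac{1+o(1)}{\pi\alpha\log t}.\tag{S30}$$

Hats now denote quantities of the iteration (2). On $[t_k,t_{k+1})$, let $\hat z$, $\hat s$, $\hat p=p(\hat z)$, $\hat\lambda=\langle\hat p,\hat z\rangle/\hat s$, $\hat G=\nabla\mathcal L$ and $\hat F=-\mathcal L/N$ take their values at $m^k$. Let $\hat m(t)$ be the linear interpolation of the iterates. Unhatted symbols refer to the undelayed quantities (S1), with $p=p(z')$.

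**Lemma 9.** *For $t\le N^K$, we have $\|\hat m-m\|\le\gamma^{1/4}$ and $\hat F\le\log^2N/(1+t)$.*

*Proof.* Put $\Theta=1+\int_0^t\hat F$. We assume $\|\hat m-m\|\le\gamma^{1/4}$ and $\Theta\le\log^2N$ up to the current time, and improve both bounds.

*Descent.* As long as $\hat F$ has been nonincreasing, $(1+t)\hat F\le\Theta$. Both $p$ and $\ell''$ are $O((1+z_+^2)\ell)$, so both are at most $\Lambda\ell+N^{-3K}$. Hence $\|\hat G\|\le\Lambda\sqrt N/(1+t)$. By (3), one step changes each $\hat z_\mu$ by at most $\Lambda/N$. The Hessian along the step therefore has norm at most $\Lambda N/(1+t)\ll1/\eta_k$.

So the step decreases $\hat F$ by at least $\eta_k\nu^2/2$, where $\nu=\|d\hat m/dt\|$. By induction $\hat F$ is nonincreasing, and summation by parts gives $\int(1+t)\nu^2\lesssim\Theta$.

For small $\alpha$, we have $\|A^\top a\|_1\ge\|a\|/2$ for all $a$. Testing the projection inequality for (2) against the vertex $\operatorname{sign}(A^\top\hat p)$ gives $\|\hat p\|\lesssim\nu+|\hat\lambda|\le\nu+\Lambda/(1+t)$. Thus

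$$\int(1+t)\|\hat p\|^2dt\le\Lambda.\tag{S31}$$

*A two-point inequality.* Put $d=m^k-m$, $\vartheta=\sqrt{s/\hat s}$ and $\mathcal D=\|d\|^2+(\sqrt s-\sqrt{\hat s})^2\lesssim\|d\|^2/s$. Direct expansion gives

$$\langle\hat G,d\rangle=-\vartheta\langle\hat p,z-\hat z\rangle+\hat\lambda\mathcal D/2,\qquad\langle G,d\rangle=-\vartheta^{-1}\langle p,z-\hat z\rangle-\lambda\mathcal D/2 .$$

Let $t\ge t_{\rm H}$. The second identity yields $|\langle p,z-\hat z\rangle|\lesssim\bar\lambda(1+\rho)\|d\|$. Also $|\vartheta-\vartheta^{-1}|\lesssim\|d\|/s$.

The quantity $\mathcal B=\langle\hat p-p,z'-\hat z\rangle$ is a sum of nonnegative terms, and

$$\langle\hat p-p,z-\hat z\rangle\ge\mathcal B-\gamma(1+t)\|\hat p\|^2 .$$

To bound $\hat\lambda$ from above, it suffices to consider the patterns with $0<\hat z_\mu<\log N$, since the others contribute at most $N^{-3K}$. Those with $\hat p_\mu\le2p_\mu$ contribute $O(\bar\lambda(1+\rho))$, by (S14). Those with $\hat p_\mu>2p_\mu$ have $z'_\mu-\hat z_\mu\gtrsim1/\log N$, so they contribute at most $\Lambda\mathcal B$.

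Subtracting the two identities, and using $\Lambda\mathcal D\ll1$, we obtain

$$\langle\hat G-G,d\rangle\le-\frac{\mathcal B}2+C\frac{\bar\lambda(1+\rho)}s\|d\|^2+C\gamma(1+t)\|\hat p\|^2+N^{-3K}.$$

On the bounded interval $[0,t_{\rm H}]$, Lipschitz continuity gives the bound $C(\alpha)(\|d\|^2+\gamma)$ instead.

*Gronwall's inequality.* By the projection inequalities for the two dynamics and by (S3),

$$\tfrac12\tfrac d{dt}\|\hat m-m\|^2\le\langle\hat G-G,d\rangle+C\eta_k\big(\|\hat G\|^2+\|G\|^2\big)+\frac{\Lambda\gamma^3}{1+t}.$$

Moreover $\|\hat m-m^k\|\le\Lambda N^{-3/2}$. By (3), (S3) and (S31), the initial squared distance and the integrals of all the additive errors are at most $\Lambda\gamma$. The amplification factor is at most

$$C(\alpha)\exp\Big(C\int\frac{1+\rho}s\,d\tau\Big)\le C(\alpha)N^{C\alpha},$$

by (H) and $1/s\lesssim\alpha\log N$. For small $\alpha$ we conclude that $\|\hat m-m\|^2+\int_{t_{\rm H}}^t\mathcal B\le\gamma^{0.9}$.

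Convexity of $\ell$ gives $\hat F\le2F+\mathcal B+\langle p,z-\hat z\rangle\le\mathcal B+C\bar\lambda(1+\rho)$ for $t\ge t_{\rm H}$. So $\Theta\le C(\alpha)+C\tau\ll\log^2N$. Both assumptions have been improved. ∎

*Part (i).* This follows from Lemma 9 and (S30).

*Part (ii).* Each pattern has $\ell(\hat z_\mu)\le N^{1-b}\log^2N$. By (S30),

$$(Am^k)_\mu\ge\kappa_*\big(\sqrt{1-1/b}-o(1)\big)\quad\text{for every }\mu.\tag{S32}$$

We next bound the variance of $(AW)_\mu$ under $Q_{m^k}$. Let $o$ be $\sqrt N$ times the $\mu$th basis vector of $\mathbb R^M$. The variance equals $\langle1-(m^k)^2,(A^\top o)^2\rangle$. The entries of $A^\top o$ are at most $\log N$ in absolute value, so we may replace $m^k$ by the reference $m$ at negligible cost.

Append $o$ as one last query in Lemma 1. Its memory term is negligible, because $\|Z^*o\|\le\sqrt{T/N}\log N$. The uniform estimate of Section II survives a union bound over $\mu$. The variance therefore equals $\mathbb E[(a\cdot h)^2(1-m^2)]$ for some unit vector $a$, where $h$ now has one extra independent coordinate. By (S19), (S22) and (S29), this is at most $(1+o(1))s$.

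The summands of $(AW)_\mu$ are bounded by $N^{-1/2}\log N$. By Bernstein's inequality, $(AW)_\mu$ falls more than $\sqrt{6s\log N}=(1+o(1))\kappa_*\sqrt{3/b}$ below its mean with probability at most $N^{-3+o(1)}$. For $b\ge10$, we have $\sqrt{1-1/b}-\sqrt{3/b}\ge1-2.1/\sqrt b$. A union bound over the patterns gives the stated margin, with failure probability at most $N^{-3/2}$.

For any $W\in[-1,1]^N$, the average of the $(AW)_\mu$ is $\langle\zeta,W\rangle/\sqrt\alpha\le\|\zeta\|_1/\sqrt\alpha$, which tends to $\kappa_*$. This gives the upper bound on the margin.

*Part (iii).* The mean Hamming distance from $W$ to $\operatorname{sign}(m^k)$ is at most $\hat sN/2$. Let $\mathcal S$ be the set of solutions that have the margin in (ii) and lie within distance $\hat sN$. By the Chernoff bound and the previous step, $Q_{m^k}(\mathcal S)\ge1-1/N$. The entropy of $Q_{m^k}$ in bits is therefore at most $\log_2|\mathcal S|+2$. It is also at least $\sum_i(1-(m_i^k)^2)=\hat sN$. This proves the count.

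Finally, $\|A(\operatorname{sign}(m^k)-m^k)\|^2\le4\hat s$. By (S32), each pattern misclassified by $\operatorname{sign}(m^k)$ gives an entry of this vector of absolute value at least $\kappa_*/2$. The fraction of such patterns is at most $16\hat s/(\alpha\kappa_*^2)=8\pi\hat s<26\hat s$. ∎
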